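# Which Price Rules Are Tractable? A Trichotomy for Constrained Logit Pricing and a Square-Root Barrier for Efficient Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static and dynamic pricing in network revenue management under the multinomial logit (MNL) model, when prices must obey linear rules. A sign test places every family of rules in one of three classes. In the first, static pricing is a convex program and one price vector is asymptotically optimal. In the second, static pricing is NP-hard to approximate within $n^{1-\varepsilon}$, yet one linear program yields a dynamic policy with regret $O(\sqrt T)$ over $T$ periods. In the third, polynomial-time policies have linear regret. Our main lower bound shows that the square-root rate is optimal in the second class: no polynomial-time policy has regret $T^{1/2-\varepsilon}$ against the optimal online policy, even up to factors polynomial in the instance size. The lower bounds for policies assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

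## 1. Introduction

Sellers rarely set prices freely. A premium fare must stay above a basic fare, a basket must stay below an advertised total, and a bundle must cost less than its parts. Such rules are linear in prices, whereas logit pricing is usually solved in the space of purchase probabilities.

Shao, Mai and Cheng (2025) bring arbitrary linear price rules into network revenue management. They solve the static problem through mixed-integer programs and give a decomposition heuristic for the dynamic problem. Two questions remain. Which rules make pricing intractable? And how close to optimal can an efficient dynamic policy be? Our contributions are as follows.

1. **Static Pricing:** We classify all families of linear rules, with and without resource constraints. The boundary is sharp. Rules $r_i\le r_j+d$ are tractable if product $j$ is never more price-sensitive than product $i$. Allowing it to be 1% more sensitive makes the capacitated problem hard to approximate within $n^{1-\varepsilon}$.

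2. **Dynamic Pricing:** We determine exactly which families admit an asymptotically optimal polynomial-time policy, and exactly which admit an asymptotically optimal fixed price vector. The first set is strictly larger, so dynamic pricing can be easier than static pricing.

3. **A Square-Root Barrier:** For every family in the difference of these two sets, the best regret exponent attainable in polynomial time is exactly $1/2$. Demand is known and stationary, and the benchmark is the optimal online policy, so the obstacle is purely computational.

**Paper Outline:** Section 2 discusses earlier work. Section 3 defines the problems and states the classification. Sections 4 and 5 treat static and dynamic pricing, and Section 6 concludes. Proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$. Inequalities, minima and maxima of vectors are componentwise.

## 2. Literature Review

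MNL revenue is concave in purchase probabilities (Dong et al. 2009, Li and Huh 2011). Keller et al. (2014) add price bounds and certain joint price constraints to this formulation. The closest static result is by Pham and Mai (2026). They give an exponential-cone algorithm for rules with nonnegative coefficients, and for price differences under a common sensitivity. They note that general signs are beyond current techniques. Our convex class extends theirs, and we prove that it cannot be enlarged when resources are constrained.

For finite price menus, Davis et al. (2017) solve static pricing with ordering constraints by linear programming. Our linear program combines two known ideas. One is the closure representation of monotone two-variable inequalities (Hochbaum and Naor 1994). The other is scaling by the no-purchase probability (Gallego et al. 2015). Classifying a problem by its allowed constraint types follows Schaefer (1978).

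In dynamic pricing, Gallego and van Ryzin (1997) show that deterministic prices lose $O(\sqrt T)$ under concavity assumptions. Later work obtains logarithmic or constant regret in many models (Jasin and Kumar 2012, Jasin 2014, Bumpensanti and Wang 2020, Wang and Wang 2022).

The closest dynamic result is by Li, Wang and Zhang (2026). They observe that tied solutions of the deterministic relaxation can differ in revenue by order $\sqrt T$, because their variances differ. For unconstrained MNL assortments, they find a simple tie-break that gives constant regret. We show that, under price rules, breaking such ties well is NP-hard and adaptivity does not avoid the difficulty. We know of no earlier computational $\sqrt T$ lower bound for a revenue management problem whose deterministic relaxation is tractable.

## 3. Problem Formulation

### 3.1 Static Pricing

There are $n$ products, $m$ resources and a consumption matrix $A\in\{0,1\}^{m\times n}$. At prices $r$, product $j$ has *weight* $g_j=e^{(a_j-r_j)/b_j}$, where $b_j>0$. Define

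$$P_0(r)=\frac1{1+\sum_j g_j},\qquad P_j(r)=g_jP_0(r),\qquad F(r)=\sum_j r_jP_j(r).$$

The allowed prices form a nonempty polytope $R=\{r: l\le r\le u,\ Br\le d\}$, with $l\ge0$. The static problem of Shao et al. is

$$\textbf{[SP]}\qquad \max\{F(r):\ r\in R,\ AP(r)\le c\}.$$

We write $[\mathrm{SP}_0]$ for the case $m=0$. All data are rational. The *size* $\sigma$ is the encoding length plus $\max_j(|a_j|+u_j+b_j+1/b_j)$. Let $\bar u=\max\{1,u_1,\dots,u_n\}$.

### 3.2 Dynamic Pricing

One customer arrives in each of $T$ periods. Resource $i$ starts with $c_i\in[T]$ units. Put $c_{\min}=\min_i c_i$, or $c_{\min}=T$ if $m=0$.

In each period the seller posts either some $r\in R$ or the null price, at which nothing sells. Once a resource is exhausted, only the null price is allowed. This is how we read the feasible set of Shao et al., since bounded prices leave every product with positive demand. Let $V$ be the optimal expected revenue. The *regret* of a policy is $V$ minus its expected revenue.

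In the more permissive *withdrawal model*, the seller posts $r\in R$ and offers any subset of the products still in stock. Its optimal value is $V^w\ge V$. Our computational lower bounds hold in both models.

A possibly randomized policy is *polynomial-time* if it computes each decision in time polynomial in $\sigma$ and $T$.

### 3.3 Families of Price Rules

Rows of $B$ with one nonzero entry are absorbed into the bounds. The *type* of any other row $\sum_jB_jr_j\le d$ is the list $(w_1,\dots,w_q)$ of nonzero numbers $B_jb_j$, up to order and positive scaling. A *family* $\Gamma$ is any set of types. A $\Gamma$-instance is one in which every row has its type in $\Gamma$.

**Definition 1.** A type is *convex* if at most one of the numbers $w_1,\dots,w_q,-\sum_iw_i$ is negative. It is a *ladder* if it consists of two entries of opposite signs. A family belongs to:

- **Class I** if all its types are convex;
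- **Class II** if all its types are ladders and at least one is not convex;
- **Class III** otherwise.

For example, caps $\sum_j\alpha_jr_j\le d$ with $\alpha\ge0$ are convex, so the test instances of Shao et al. are in Class I. An ordering $r_i\le r_j+d$ is a ladder, and is convex exactly when $b_i\le b_j$. Orderings with arbitrary sensitivities form a Class II family, and adding caps moves it to Class III. A bundle discount $r_k\le r_i+r_j$ also gives Class III.

The *regret exponent* of $\Gamma$ is the infimum of all $\gamma$ for which some polynomial-time policy has regret at most

$$(\sigma T/c_{\min})^p\,T^\gamma \tag{1}$$

on every $\Gamma$-instance, for some constant $p$. A policy is *asymptotically optimal* if its share of $V$ tends to one as $T$ and $c$ grow in proportion.

**Theorem 1 (Trichotomy).** *The following holds for every family. The lower bounds on regret exponents assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

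| | Class I | Class II | Class III |
|---|---|---|---|
| [SP] | tractable | NP-hard within $n^{1-\varepsilon}$ | NP-hard within $n^{1-\varepsilon}$ |
| $[\mathrm{SP}_0]$ | tractable | tractable | NP-hard within some constant |
| One price vector is always asymptotically optimal | yes | no | no |
| Regret exponent | at most $1/2$ | exactly $1/2$ | $1$ |

Here "tractable" means solvable in time polynomial in $\sigma$ and $1/\varepsilon$, with additive error $\varepsilon$ in revenue and resource use. The price rules are satisfied exactly. Theorem 1 follows from Theorems 2–6 below.

## 4. Constrained Static Pricing

### 4.1 Convex Rules

**Theorem 2.** *In Class I, the set $P(R)$ is convex and revenue is concave on it. There is an algorithm, polynomial in $\sigma$ and $\log(1/\varepsilon)$, that returns some $r\in R$. If [SP] is feasible, then $AP(r)\le c+\varepsilon\mathbf 1$ and $F(r)$ is at least the optimal value minus $\varepsilon$.*

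### 4.2 Nonconvex Rules

A nonconvex type either has at least two negative entries, or has exactly one negative entry and a positive sum. We call the latter an *amplifier*.

All our constructions use the following conventions. A product has a *base price* $l_j$ and an *offset* $z_j=r_j-l_j\in[0,1]$. We specify its weight as a function of the offset, which determines $a_j$ and $b_j$. For a large parameter $L$, a *helper* is a product that uses no resource and has base price $0$ and weight at most $e^{-L}$. A *pinned* helper has its price fixed at $0$, and may be shared between rows. Constants may depend on $\Gamma$.

**Lemma 1.** *Rows with types in $\Gamma$, together with helpers, implement the following.*

- ***Link.*** *Suppose $\Gamma$ contains an amplifier. There is an increasing geometric sequence of admissible values $L$ such that, if $b_j=Lb_k$, then $O(\log L)$ rows and helpers enforce exactly $z_k\ge z_j$.*
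- ***Exclusion.*** *Suppose some type has two negative entries. There is $\theta>0$ such that, if $b_j=b_k$, one row forces $\max(z_j,z_k)\ge\theta$ and holds whenever this maximum is $1$.*
- ***Cap.*** *Suppose some type has two positive entries. There is $\theta\in[1/2,1)$ such that, if $b_j=b_k$, one row forces $\min(z_j,z_k)\le\theta$ and holds whenever this minimum is $0$.*

In a link, we call $j$ the *leader* and $k$ its *follower*. A small rise in the leader's price removes almost all demand for its followers. The next lemma quantifies this. Let $\varphi(z)=ze^{1-z}$, which increases from $0$ to $1$ on $[0,1]$.

**Lemma 2.** *Let $L\ge20$, let $\mu_i\ge1/4$ have sum $\mu\in[3/4,1]$, and let $0\le z\le z_i\le1$. Then*

$$\varphi(z)+\sum_i(\mu_i+z_i)e^{-Lz_i}\le\max\{\mu,\ \varphi(z)+e^{1-L/4}\}.$$

**Theorem 3.**

*(a) Outside Class I, [SP] is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, even if the algorithm may exceed capacities by 10%.*

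*(b) In Class III, there is $\varepsilon_\Gamma>0$ such that finding a $(1-\varepsilon_\Gamma)$-optimal solution of $[\mathrm{SP}_0]$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy always earns $(1-\varepsilon_\Gamma)V$, and the regret exponent is $1$.*

## 5. Constrained Dynamic Pricing

### 5.1 Deterministic Approximation

A *schedule* is a finite list of prices $r^s\in R$ and durations $t_s\ge0$ satisfying

$$\sum_st_s\le T,\qquad \sum_st_sAP(r^s)\le c.$$

Its value is $\sum_st_sF(r^s)$. Let $\Phi$ be the supremum over all schedules, and $\Phi_1$ the maximum over schedules with one price vector. The deterministic approximation of Shao et al. uses one vector for duration $T$, so its value is at most $\Phi_1$.

Put $\zeta=\sqrt{2(1+\ln m)/c_{\min}}$, with $\zeta=0$ if $m=0$. The next lemma is a version of the classical fluid argument.

**Lemma 3.** *We have $V\le\Phi$, and a policy using one price vector earns at most $\Phi_1$. Given a schedule of value $\Psi$, drawing $r^s$ independently in each period with probability proportional to $t_s$ earns at least $(1-\zeta)\Psi$.*

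**Theorem 4.** *In Class I, $\Phi_1=\Phi$. For every other family and every $\varepsilon>0$, some instance has $\Phi_1\le\varepsilon\Phi$.*

Both values scale linearly with $(T,c)$. Outside Class I, optimal dynamic revenue can therefore exceed the usual deterministic approximation by any factor.

### 5.2 A Linear Program for Ladders

Ladder rows are preserved by componentwise minima and maxima, so $R$ is a lattice. Tighten $l$ and $u$ to its least and greatest elements. Define breakpoints $v_{jk}=l_j+k(u_j-l_j)/K$ for $0\le k\le K$. The *cell* of $r_j$ is the largest $k$ with $v_{jk}\le r_j$.

Fix $\eta\in(0,1]$ and take $K=\lceil4\sigma^2/\eta\rceil$. We can then compute rationals $\hat g_{jk}$ such that, throughout cell $k$,

$$g_j\le\hat g_{jk}\le(1+\eta)g_j,\qquad r_j-\eta\le v_{jk}\le r_j. \tag{2}$$

Let $q^{jk}$ be the least element of $\{r\in R:r_j\ge v_{jk}\}$, found by minimizing the sum of prices. Write $(j,k)\to(i,h)$ if $q^{jk}_i\ge v_{ih}$. Consider

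$$\begin{aligned}
\textbf{[LP]}\quad\max_{x\ge0}\ \ &\sum_{j,k}v_{jk}S_{jk}\\
\text{s.t.}\ \ &S_{jk}=\hat g_{jk}(x_{jk}-x_{j,k+1}),\quad x_{j0}=x_0,\quad x_{j,K+1}=0,\\
&x_{jk}\le x_{ih}\quad\text{whenever }(j,k)\to(i,h),\\
&x_0+\sum_{j,k}S_{jk}\le T,\qquad \sum_{j,k}A_{ij}S_{jk}\le c_i\quad(i\in[m]).
\end{aligned}$$

The $x_{jk}$ are scaled relaxations of the incremental binary variables of Shao et al. Fractional values cause no difficulty here, because they describe a mixture of feasible price vectors over time.

**Theorem 5.** *In Classes I and II, a polynomial-time policy has regret at most $\bar u(\zeta T+3)$. It uses one price vector in Class I, and a componentwise ordered chain of price vectors in Class II. Moreover, $[\mathrm{SP}_0]$ is tractable in Class II.*

### 5.3 The Square-Root Barrier

**Theorem 6.** *Let $\Gamma$ contain an amplifier, as every Class II family does. Fix $p$ and $\gamma<1/2$. Computing $V$ within the additive error (1) is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy satisfies the regret bound (1). Both statements also hold in the withdrawal model.*

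Let $H$ be a $k$-uniform hypergraph with $N\ge k$ vertices, whose smallest vertex cover has size $\mathrm{vc}(H)$. Fix an integer $C\ge k$ and put

$$\delta=2N,\qquad T=28N^2C,\qquad \Phi_0=\delta T+2NC.$$

Each edge is a resource of capacity $(k-1)C$. Each vertex $v$ has two resources $v',v''$ of capacity $C$, and five products:

| Product | Base price | Weight | Resources used |
|---|---|---|---|
| two leaders | $\delta$ | $e^{1-z}$ | none |
| first single | $\delta+3/2$ | $e^{-Lz}$ | $v'$ |
| second single | $\delta+3/2$ | $e^{-Lz}$ | $v''$ |
| package | $\delta+3$ | $e^{-Lz}$ | $v'$, $v''$ and all edges containing $v$ |

Both singles follow the first leader, and the package follows the second. Including helpers, $n=O(N\log L)$. Choose an admissible $L=\Theta(\log T)$ such that $L\ge20$ and

$$n\delta T^2e^{1-L/4}\le1. \tag{3}$$

**Proposition 1.** *This instance satisfies*

$$\Phi_0-\mathrm{vc}(H)\sqrt{2C}-2N-4\ \le\ V\ \le\ V^w\ \le\ \Phi_0+1-\frac{\mathrm{vc}(H)}{24}\sqrt{C/k}.$$

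In the deterministic approximation, selling packages and selling singles are equally good. Packages deplete $v'$ and $v''$ together, while singles create a random imbalance costing order $\sqrt C$. The edge resources limit package sales, so the vertices that must rely on singles form a vertex cover.

**Remark.** The barrier also applies to assortment control. Delete the helpers, fix leaders at offset $1$ and followers at offset $0$, and forbid offering a leader together with one of its followers. In the proof of Proposition 1, each leader and its followers then contribute at most $1$ to the sum in (5), with equality in the positions used there. Theorem 6 therefore holds for MNL assortments with pairwise conflicts, even when the conflict graph consists of disjoint paths with at most three vertices.

## 6. Conclusion

A sign test on sensitivity-weighted coefficients decides whether a family of price rules permits efficient static pricing, efficient asymptotically optimal control, or neither. For nonconvex ladders, computation alone forces the regret exponent to be $1/2$.

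This barrier concerns constants that are polynomial in the instance size. It does not exclude bounded regret with exponentially large constants. We have not determined whether the exponent in Class I can be below $1/2$, and our dynamic upper bounds are proved for the model without withdrawal.

# Appendix: Missing Proofs

### A.1 Proof of Theorem 2

**Convexity.** Prices are recovered from probabilities by $r_j(P)=a_j-b_j\ln(P_j/P_0)$. Revenue becomes

$$\rho(P)=\sum_j\big(a_jP_j-b_jP_j\ln(P_j/P_0)\big),$$

which is concave because $x\ln(x/y)$ is jointly convex.

Take any row or price bound $\sum_jB_jr_j\le d$. Set $w_j=B_jb_j$ and $w_0=-\sum_{j\ge1}w_j$. These numbers sum to zero and exactly one is negative. Scale the row so that this entry is $w_i=-1$. Then

$$\sum_jB_jr_j(P)-d=\ln\frac{P_i}{D\prod_{j\ne i}P_j^{w_j}},\qquad D=e^{d-\sum_jB_ja_j}, \tag{4}$$

where the product ranges over $\{0,\dots,n\}\setminus\{i\}$. This product is a weighted geometric mean, so it is concave. The row therefore says that the convex function $P_i-D\prod_{j\ne i}P_j^{w_j}$ is nonpositive. Hence $P(R)$ is convex.

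**Algorithm.** On the price box, all probabilities are at least $e^{-2\sigma^2}/(n+1)$. Take a rational $\beta$ between half this number and this number. Let $\Delta$ be the set of probability vectors whose coordinates are all at least $\beta$.

Discard the rows of $B$ that hold throughout the box. Every remaining row, and every bound, is tight somewhere in the box. Thus $\beta\le D\le1/\beta$.

Let $\psi(P)$ be the maximum of $0$, the convex functions above, and the entries of $AP-c$. On $\Delta$, the values and subgradients of $-\rho$ and $\psi$ are bounded by $2^{\mathrm{poly}(\sigma)}$ and can be computed to any precision. The ellipsoid method (Grötschel et al. 1988) therefore maximizes $\rho-\Lambda\psi$ over $\Delta$ within $\varepsilon/2$, in time polynomial in $\sigma$, $\log\Lambda$ and $\log(1/\varepsilon)$.

Suppose [SP] is feasible. The output $P$ then has $\rho(P)\ge\mathrm{OPT}-\varepsilon/2$ and $\psi(P)\le2^{\mathrm{poly}(\sigma)}/\Lambda$. By (4), $r(P)$ violates each row by at most $\psi(P)/\beta^2$.

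By Hoffman's (1952) bound for rational data, the distance to $R$ is at most $2^{\mathrm{poly}(\sigma)}$ times the largest violation. Round $r(P)$ to precision $1/\Lambda$ and find its nearest point of $R$ in the maximum norm by linear programming. Near the box, $F$ and $P$ have Lipschitz constants polynomial in $\sigma$. A suitable $\Lambda=2^{\mathrm{poly}(\sigma)}/\varepsilon$ gives the claim. ∎

### A.2 Proof of Lemma 1

**Link.** Write the amplifier as $(\alpha_1,\dots,\alpha_q,-1)$, with $\alpha_i>0$ and $\kappa=\sum_i\alpha_i>1$. The admissible values are $L=\alpha_1\kappa^h$ for $h\ge1$.

Create layers $0,\dots,h-1$ of $q$ helpers each, and let product $k$ form layer $h$. Products in layer $\ell$ have $b=b_j/(\alpha_1\kappa^\ell)$.

For each product in layer $0$, impose $z\ge z_j$. The weighted coefficients are proportional to $(\alpha_1,-1)$, and pinned helpers supply the remaining entries of the type. For each product in a later layer, impose

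$$z\ge\sum_i(\alpha_i/\kappa)\,z_{(i)},$$

where $z_{(1)},\dots,z_{(q)}$ are the offsets of the preceding layer. This row also has the amplifier's type.

By induction, these rows imply $z_k\ge z_j$. Conversely, if $z_k\ge z_j$, giving every unpinned helper the offset $z_j$ satisfies them.

**Exclusion and cap.** Let $\alpha,\alpha'$ be the absolute values of the two entries, and supply all other entries by pinned helpers. For an exclusion, use $\alpha z_j+\alpha'z_k\ge\min(\alpha,\alpha')$. For a cap, use $\alpha z_j+\alpha'z_k\le\max(\alpha,\alpha')$. In each case $\theta$ is the right-hand side divided by $\alpha+\alpha'$. ∎

### A.3 Proof of Lemma 2

Since $\mu_i+z_i\le\mu_ie^{4z_i}$, the left side is at most $\varphi(z)+\mu e^{-(L-4)z}$. For $z\ge1/4$, the second term is at most $e^{1-L/4}$.

For $z\le1/4$, the sum is at most the convex function $ez+\mu e^{-(L-4)z}$. This equals $\mu$ at $0$, and is at most $e/4+e^{-4}<3/4\le\mu$ at $1/4$. ∎

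### A.4 Proof of Theorem 3

Let $G$ be a graph with $N$ vertices and independence number $\alpha(G)$. Maximum independent set is NP-hard to approximate within $N^{1-\varepsilon}$ (Zuckerman 2007). On cubic graphs it is NP-hard to approximate within some constant factor (Alimonti and Kann 2000). Below, $L=\Theta(\log N)$ is sufficiently large, and admissible whenever links are used.

**(a)** Let $\omega=e^{-\lceil\ln(100N)\rceil}$. Give each vertex a main product with base price $1$ and weight $\omega e^{-Lz}$.

*Case 1: some type has two negative entries.* Impose an exclusion on each edge, and use no resources. For $r\in R$, the set $I(r)=\{v:z_v<\theta\}$ is independent.

*Case 2: there is an amplifier.* Let each main product follow its own leader, with base price $0$ and weight $\omega^2e^{-z}$. Each edge is a resource used by the leaders of its two endpoints. Its capacity is a rational number in $[1.4\omega^2,1.5\omega^2]$.

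Let $I(r)$ consist of the vertices whose leaders have offset below $1/8$. We have $1/P_0\le1.02$ and $2e^{-1/8}/1.02>1.1\cdot1.5$. Hence $I(r)$ is independent even if capacities are exceeded by 10%.

In both cases, main products outside $I(r)$, leaders and helpers together contribute at most $\omega$ to $\sum_jr_jg_j$. Therefore

$$F(r)\le\sum_jr_jg_j\le\omega(2|I(r)|+1).$$

Conversely, take offsets $0$ on a maximum independent set and $1$ elsewhere. This is feasible, using $1+1/e<1.4$ in Case 2, and earns at least $\omega\alpha(G)/2$. Since $n=O(N\log\log N)$, an $n^{1-\varepsilon}$-approximation would give an $N^{1-\varepsilon/2}$-approximation for independent set when $N$ is large.

**(b)** Case 1 uses no resources, so it already proves the static claim when some type has two negative entries. Otherwise, a Class III family contains an amplifier. It also contains a non-ladder type, which must have two positive entries.

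Let $G$ be cubic. Put $\omega=e^{-\lceil2\ln N\rceil}$, take $\theta$ from the cap, and fix a rational $\mu\in[\varphi(\theta),1)$. Then $\mu\ge\varphi(1/2)>3/4$.

Each vertex has a leader with base price $0$ and weight $\omega e^{1-z}$, and a follower with base price $\mu$ and weight $\omega e^{-Lz}$. Impose a cap between the leaders of adjacent vertices. The set $I(r)$ of vertices whose leaders have offset above $\theta$ is independent. Lemma 2 gives

$$F(r)\le\sum_jr_jg_j\le\omega\big(\mu N+(1-\mu)|I(r)|+1\big).$$

Conversely, take offsets $1$ on a maximum independent set and $0$ elsewhere. Since $P_0=1-O(1/N)$, this earns at least $\omega(\mu N+(1-\mu)\alpha(G)-O(1))$. A $(1-\varepsilon)$-optimal $r$ thus satisfies

$$|I(r)|\ge\alpha(G)-\varepsilon N/(1-\mu)-O(1).$$

As $\alpha(G)\ge N/4$, finding such an $r$ is NP-hard for a small constant $\varepsilon$.

For the dynamic claim, use the same resource-free instances, where $V=T\max_R F$. Expected revenue in a period is at most $\sum_jr_jg_j$, even with withdrawal. Simulate a policy that earns $(1-\varepsilon)V$ and output $I(r)$ from a uniformly random period, taking the empty set at the null price. The bounds on $|I(r)|$ then hold in expectation. Polynomially many repetitions find a set within one of that expectation with high probability, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

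Finally, $\max_RF\ge1/\mathrm{poly}(N)$. So (1) with $\gamma<1$ would give such a policy for some $T=\mathrm{poly}(N)$. The exponent $1$ is attained by any policy. ∎

### A.5 Proof of Lemma 3

Under any policy, the expected value of $(1,F(r_t),P(r_t))$, taken as zero at the null price, lies in the convex hull of the compact set $\{0\}\cup\{(1,F(r),P(r)):r\in R\}$. Summing over periods gives a schedule with the same expected revenue and consumption. If the policy uses one price vector, so does the schedule. This proves both upper bounds.

For the sampling policy, let $\tau=\sum_st_s$, which we may assume is positive. Let $\nu$ be the first period in which a resource is exhausted if sampling continues indefinitely. Put $Y=\max\{0,1-\nu/\tau\}$. By Wald's identity, expected revenue is

$$(\Psi/\tau)\,\mathbb E\min(\nu,T)\ge\Psi(1-\mathbb EY).$$

The consumption of resource $i$ in $\lfloor(1-y)\tau\rfloor$ periods is binomial with mean at most $(1-y)c_i$. Chernoff's bound gives, for $0<y<1$,

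$$\Pr(Y\ge y)\le\sum_ie^{c_i(y+\ln(1-y))}\le me^{-c_{\min}y^2/2}.$$

Hence $\mathbb EY^2\le\int_0^\infty\min\{1,me^{-c_{\min}x/2}\}\,dx=\zeta^2$, and so $\mathbb EY\le\zeta$. ∎

### A.6 Proof of Theorem 4

In Class I, average the probability vectors of a schedule, weighting them by duration. By Theorem 2, the average comes from one vector in $R$. That vector has the same total consumption and at least the same revenue. Thus $\Phi_1=\Phi$.

For the other classes, fix $N\ge2$ and take $L$ sufficiently large. Rational capacities can be made integral by scaling $(T,c)$.

*Case 1: some type has two negative entries.* Take $N$ products with base price $1$, weight $e^{-Lz}$ and pairwise exclusions. Each has its own resource of capacity $1$, and $T=N$.

Give each product offset $0$ for one time unit, with all other offsets $1$. This schedule is feasible and shows $\Phi\ge N/3$. Any single price vector has at most one offset below $\theta$. That product earns at most $2$, and the others together earn at most $1$. So $\Phi_1\le3$.

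*Case 2: there is an amplifier.* For $j\in[N]$, take a leader with base price $0$ and weight $e^{-N-j-Lz}$. It uses its own resource, with rational capacity in $[2e^{-N},3e^{-N}]$. Its follower has base price $1$ and weight $e^{-j-L^2z}$, and uses no resource. Let $T=\lceil\sum_je^j\rceil$.

In phase $j$, of duration $e^j$, give the pairs $i<j$ offset $1$ and the other pairs offset $0$. Leader $i$ consumes at most $e^{-N}(\sum_{j\le i}e^{j-i}+Te^{-L})\le2e^{-N}$. Since $P_0\ge1/2$, each phase earns at least $1/2$. Thus $\Phi\ge N/2$.

Now take one price vector with duration $\tau$. Let $j$ be the first leader with offset at most $1/L$, if there is one. Its capacity gives $\tau P_0e^{-j}\le3e$. The followers $i\ge j$ therefore earn at most $6e/(1-1/e)<26$.

All other followers and all helpers have weight at most $e^{-L}$, and together earn at most $1$. The leaders earn at most $3Ne^{-N}\le1$. Hence $\Phi_1\le28$.

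In both cases, taking $N$ large completes the proof. ∎

### A.7 Proof of Theorem 5

By Lemma 3, it suffices to compute a schedule of value at least $\Phi-3\bar u$.

**Class I.** By Theorem 4, some optimal schedule uses one vector. Its duration can be taken to be at least $1$, and rounding it down to an integer loses at most $\bar u$.

For each $\tau\in[T]$, apply Theorem 2 with capacities $c/\tau$ and $\varepsilon=1/(2T^2)$. For the rounded optimal duration, the output is feasible for duration $\tau/(1+\varepsilon T)$, and its value is at least $\Phi-2\bar u$. Evaluate each output at its longest feasible duration, to accuracy $\bar u/2$, and keep the best.

**Class II.** For $r\in R$, let $Z(r)=\{(j,k):r_j\ge v_{jk}\}$. This set is nonempty. It is closed under $\to$, because $(j,k)\in Z(r)$ implies $r\ge q^{jk}$.

Conversely, let $Z$ be nonempty and closed, and put $r(Z)=\max_{(j,k)\in Z}q^{jk}\in R$. Clearly $Z\subseteq Z(r(Z))$, and closedness gives the reverse inclusion. So the sets $Z(r)$ are exactly the nonempty closed sets.

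Describe a schedule by $y_s=t_sP_0(r^s)$. Its total duration is $\sum_sy_s(1+\sum_jg_j(r^s_j))$, and its sales of product $j$ are $\sum_sy_sg_j(r^s_j)$. If its value is $\Psi$, then by (2) the vector

$$x=\frac1{1+\eta}\sum_sy_s\mathbf 1_{Z(r^s)}$$

is feasible for [LP] and has value at least $(\Psi-\eta T)/(1+\eta)$.

In the other direction, write an optimal $x$ as $\sum_sy_s\mathbf 1_{Z_s}$, where the $Z_s$ are its nonempty upper level sets. These are nested and closed. Put $r^s=r(Z_s)$ and $t_s=y_s/P_0(r^s)$. By (2), this is a feasible schedule whose value is at least the LP value divided by $1+\eta$. Its prices form a chain, and its value is at least

$$(\Phi-\eta T)/(1+\eta)^2\ge\Phi-3\eta\bar uT.$$

Take $\eta=1/(2T)$ and round the durations down to rationals, losing at most $\bar u$ more.

For $[\mathrm{SP}_0]$, take $m=0$, $T=1$ and any $\eta$. The best vector $r^s$ is then within $3\eta\bar u$ of optimal. ∎

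### A.8 Proof of Proposition 1

For $\xi\in[-1/4,1/4]^N$, charge $1+\xi_v$ per unit of $v'$ and $1-\xi_v$ per unit of $v''$. Edge resources are free. Let $\pi_j(\xi)$ be the total charge for product $j$. If the offered set is $O$ and the choice probabilities are $p_j$, then

$$\sum_j(r_j-\pi_j(\xi))p_j-\delta=p_0\Big[\sum_{j\in O}(r_j-\pi_j(\xi)-\delta)g_j-\delta\Big]. \tag{5}$$

The margin $r_j-\pi_j(\xi)-\delta$ is $z$ for a leader, $\frac12\mp\xi_v+z$ for a single, and $1+z$ for a package. These are nonnegative. For a helper, the margin lies in $[-\delta,0]$.

**Lower bound.** Call a leader *open* if it, its followers and their unpinned helpers all have offset $0$, and *closed* if they all have offset $1$. Followers are open or closed with their leader.

Fix a minimum vertex cover. Process the vertices one at a time, keeping all other leaders closed:

- Outside the cover, open the second leader until $C-1$ packages are sold.
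- In the cover, open the first leader until one of the two singles has sold $C-1$ units.

After the last vertex, or if a closed follower is ever bought, close all leaders and continue selling while allowed.

Let $\mathcal G$ be the event that no closed follower is bought. It has probability at least $1-nTe^{-L}$. On $\mathcal G$, no resource is exhausted, since each edge uses at most $(k-1)(C-1)$ units.

Set $\xi=0$ and split revenue into charges and revenue net of charges. Each leader and its followers contribute at least $1$ to the sum in (5), whether open or closed. There are $\delta$ leaders. By (3), expected net revenue is therefore at least

$$\delta(1-ne^{-L})\cdot T(1-nTe^{-L})\ge\delta T-1.$$

The total charge equals the number of units of vertex resources consumed. Under this policy, $1/P_0\le2N+5\le7N$. While processing continues, each period therefore sells an open follower with probability at least $1/(7N)$. Fewer than $2NC$ such sales are needed, and $T/(7N)=4NC$. By Chernoff's bound, the probability that $\mathcal G$ occurs but processing is unfinished is at most $e^{-NC/2}$.

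Generate the choices between the two open singles of each vertex by fair coins drawn in advance. Their difference is a simple random walk, stopped after at most $2C$ steps. Its second moment is at most $2C$, so its expected absolute value is at most $\sqrt{2C}$.

If $\mathcal G$ occurs and processing finishes, each vertex leaves two units unused. Each cover vertex also leaves this absolute difference. Expected charges are thus at least

$$2NC-2N-\mathrm{vc}(H)\sqrt{2C}-2NC\big(nTe^{-L}+e^{-NC/2}\big).$$

The last term is at most $3$. Adding net revenue proves the lower bound.

**Upper bound.** Fix any policy in the withdrawal model. Let $p_{tj}$ be the conditional probability of selling $j$ in period $t$. Let $Q_j$ be its total sales and $\bar Q_j=\sum_tp_{tj}$.

*Step 1: a bound valid for all charges at once.* In (5), dropping helpers and adding unoffered nonhelpers can only increase the sum. By Lemma 2 with $\mu=1$, each leader and its followers contribute at most $1+e^{1-L/4}$. Summing over periods and using (3),

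$$\sum_{t,j}r_{tj}p_{tj}\le\delta T+1+\sum_j\pi_j(\xi)\bar Q_j. \tag{6}$$

This holds on every sample path for every $\xi$. We may therefore choose $\xi$ after seeing the whole path.

*Step 2: choosing the charges.* Denote the singles of vertex $v$ by $v1$ and $v2$, and define

$$M_v=(Q_{v1}-\bar Q_{v1})-(Q_{v2}-\bar Q_{v2}).$$

Let $X_v$ be the total final stock of $v'$ and $v''$. Each unit of these resources is charged at least $3/4$, so $\sum_j\pi_j(\xi)Q_j\le2NC-\frac34\sum_vX_v$. Also,

$$\sum_j\pi_j(\xi)\bar Q_j=\sum_j\pi_j(\xi)Q_j-\sum_j\pi_j(0)(Q_j-\bar Q_j)-\sum_v\xi_vM_v.$$

The middle sum on the right has mean zero. Choose $\xi_v=\operatorname{sign}(M_v)/4$ and take expectations in (6):

$$\mathbb E[\text{revenue}]\le\Phi_0+1-\frac14\sum_v\mathbb E\big[|M_v|+3X_v\big]. \tag{7}$$

*Step 3: every sample path gives a cover.* Let $U$ be the set of vertices whose package sells at most $(1-1/k)C$ units. The edge capacities force $U$ to meet every edge. Hence $\sum_v\Pr(v\in U)\ge\mathrm{vc}(H)$.

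Put $q=C/k\ge1$. For $v\in U$, we have $Q_{v1}+Q_{v2}+X_v\ge2q$. So either $X_v\ge q$ or $Q_{v1}+Q_{v2}\ge q$. By Markov's inequality, the first event has probability at most $\mathbb EX_v/\sqrt q$.

*Step 4: adaptivity cannot remove the noise.* We use the weak-type inequality of Burkholder (1973, Theorem 3.1). For a finite martingale starting at zero, with increments $D_t$ and final value $M$, and for $\lambda>0$,

$$\lambda\Pr\Big(\sum_tD_t^2\ge\lambda^2\Big)\le3\,\mathbb E|M|.$$

The variable $M_v$ is the final value of such a martingale. Singles have weight at most $1$, so $p_{t,v1}$ and $p_{t,v2}$ lie in $[0,1/2]$. Each sale of a single at $v$ therefore gives an increment of absolute value at least $1/2$. Taking $\lambda=\sqrt q/2$ yields

$$\Pr(Q_{v1}+Q_{v2}\ge q)\le6\,\mathbb E|M_v|/\sqrt q.$$

Together with Step 3, this gives

$$\mathrm{vc}(H)\sqrt q\le\sum_v\mathbb E\big[6|M_v|+X_v\big]\le6\sum_v\mathbb E\big[|M_v|+3X_v\big].$$

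Substituting into (7) proves the upper bound. ∎

### A.9 Proof of Theorem 6

Dinur et al. (2005) prove an NP-hard gap of $k-1-\varepsilon$ for vertex cover in $k$-uniform hypergraphs, for every fixed $k\ge3$ and $\varepsilon>0$. In particular, for $k=10^4$, given $H$ and an integer $h\ge1$, it is NP-hard to distinguish $\mathrm{vc}(H)\le h$ from $\mathrm{vc}(H)\ge(k-2)h$.

Apply the construction of Section 5.3 with $C=N^s$, for a constant integer $s$. We have $\sigma\le(N\log C)^{O(1)}$ and $T/c_{\min}=28N^2$. The quantity (1) is therefore at most $(N\log C)^{O(1)}C^\gamma$, where the hidden exponent does not depend on $s$.

Since $\gamma<1/2$, we can fix $s\ge4$ so that this quantity is below $\sqrt C$ for all large $N$. The instance size and the horizon are both polynomial in $N$.

Because $(k-2)/(24\sqrt k)>4.1$, Proposition 1 gives

$$V\ge\Phi_0-2h\sqrt C\quad\text{in the first case},\qquad V^w\le\Phi_0-4h\sqrt C\quad\text{in the second}.$$

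An estimate of $V$ or $V^w$ with error below $\sqrt C$ separates the two cases. This proves the NP-hardness statement.

Now suppose a polynomial-time policy satisfies (1), in either model. It earns at least $\Phi_0-3h\sqrt C$ in the first case and at most $\Phi_0-4h\sqrt C$ in the second. One run can be simulated in polynomial time, with negligible error from rounding the choice probabilities, and earns at most $(\delta+4)T$.

By Hoeffding's inequality, polynomially many runs estimate the policy's expected revenue within $\sqrt C/3$ with probability at least $2/3$. This separates the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
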